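\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wi}[1]{[\![\,#1\,]\!]}
\newcommand{\R}{\mathbb{R}}

\title{Deep Q-Learning at Any Target Period with\\ Proximal Updates and a Trainable Skip Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DQN Pro modifies deep Q-learning by pulling the parameters of the online network toward those of the target network. In experiments, its gains were not matched by tuning the target period, Polyak averaging, step-size decay, or a value-space penalty. Its original analysis, however, covers only the value-space penalty. We prove a global guarantee for the parameter-space update and show that these four alternatives do not share it. We consider ReLU networks of any depth and width, with a linear skip connection whose trainable scalar gain starts above the norm of its weights. Suppose that targets are clipped, the off-policy data cover the MDP, and the skip features can represent Bellman backups. Then, in the small-step limit, the time-averaged error of DQN Pro vanishes at a polynomial rate for \emph{every} target period and \emph{every} proximal strength. In contrast, each setting of the four alternatives fails on some two-state problem that meets the same assumptions. The reason is that the proximal term breaks a conservation law of gradient flow, always in the direction that speeds up later learning.
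\end{abstract}

\section{Introduction}
Deep Q-learning combines function approximation, bootstrapping, and off-policy data. This combination can diverge even when the approximator can represent every value function \citep{baird}. The usual remedy is a target network that is held fixed for a period of training \citep{mnih}.

Existing guarantees for this remedy come at a price. With linear approximation, they require a period above a problem-dependent threshold \citep{chen,che}, or a regularizer that changes the solution \citep{zhang}. With neural networks, standard global results require either an exact solution of each regression problem \citep{fan}, or a nearly linear network and a restrictive condition on the data \citep{cai,xu}.

\citet{asadi} proposed DQN Pro, which penalizes the distance between the online and target parameters. It improved substantially on DQN in Atari games. They also tried four other ways of slowing learning down: changing the period, Polyak averaging, decaying the step size, and penalizing distance in value space. None reproduced the improvement. Their theory concerns a tabular operator with a value-space penalty, so it leaves a basic question open. What does proximity in \emph{parameter} space accomplish that the alternatives do not?

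We give an answer that depends on the network having more than one layer. Gradient flow on any loss defined through the network's outputs conserves the imbalance between adjacent layers \citep{du}. All four alternatives are of this kind. The parameter-space penalty is not. For a linear skip connection whose scalar gain starts above the norm of its weights, we show that this penalty can only increase the imbalance from one period to the next. A larger imbalance acts as a larger learning rate, and it keeps growing for as long as the skip weights keep moving.

Our main contribution is a global guarantee built on this effect. Add such a skip connection to a ReLU network of any depth, width, and initialization. With clipped targets, data coverage, and skip features that represent Bellman backups, the gradient flow of DQN Pro has average policy loss $O((\log T/T)^{1/6})$ after $T$ periods. There is no condition on the period or on the proximal strength. Over any fixed number of periods, the bound carries over to stochastic gradient descent with small enough steps. We then show that the guarantee fails for all four alternatives, and for DQN Pro itself if the gain is frozen. To our knowledge, no earlier global guarantee for off-policy deep Q-learning allows an arbitrary fixed period, arbitrary covering data, and networks of arbitrary width.

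\section{Background and Notation}
We consider a Markov Decision Process (MDP) with finite sets of states $\mathcal S$ and actions $\mathcal A$, rewards in $[-1,1]$, and discount factor $\gamma<1$. Let $\mathcal Z=\mathcal S\times\mathcal A$ and $V=1/(1-\gamma)$. The Bellman optimality operator is
\[
[\mathcal TQ](s,a)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\mid s,a\big],
\]
and its fixed point is $Q^\star$. We write $\bar Q$ for $Q$ clipped to $[-V,V]$, and $|\cdot|$ for the Euclidean norm. For a distribution $\mu$ on $\mathcal Z$, let $\|Q\|_\mu^2=\sum_z\mu(z)Q(z)^2$.

Fix an initial state distribution, and let $v^\pi$ and $v^\star$ be the expected returns of a policy $\pi$ and of an optimal policy. Let $\mathcal D$ be the set of laws of $(s_k,a_k)$, over all times $k$ and all nonstationary policies. Define $\|Q\|_{\mathcal D}=\sup_{\nu\in\mathcal D}\|Q\|_\nu$.

Let $Q_\theta$ be a network, $\theta_t$ the target parameters in period $t$, and $Q_t=Q_{\theta_t}$. Given a loss $\ell_t:\R^{\mathcal Z}\to\R$ and a parameter $c>0$, the objective of \citet{asadi} is
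\begin{equation}\label{eq:prox}
J_t(\theta)=\ell_t(Q_\theta)+\frac1{2c}|\theta-\theta_t|^2 .
\end{equation}
DQN Pro takes $K$ stochastic gradient steps of size $\alpha$ on $J_t$ and then synchronizes the two networks. We call $\tau=\alpha K$ the \emph{period}. The small-step limit of one period is the flow
\begin{equation}\label{eq:flow}
\theta(0)=\theta_t,\qquad \theta'(\sigma)=-\nabla J_t(\theta(\sigma))\quad(0\le\sigma\le\tau),\qquad \theta_{t+1}=\theta(\tau).
\end{equation}
At a kink of the network, $\nabla_\theta Q_\theta(z)$ may be any element of the Clarke generalized gradient. Our results hold for every absolutely continuous solution.

\section{Proximal Updates and Imbalance}
In this section we set Bellman backups aside and ask how well proximal updates can follow an arbitrary sequence of losses.

\begin{asm}\label{a:loss}
Each $\ell_t$ is convex, continuously differentiable, and nonnegative, and $\ell_t(0)\le M$ for a constant $M>0$. The losses may depend on earlier iterates in any way.
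\end{asm}

This includes the squared, Huber, and cross-entropy losses with bounded targets. Our networks contain a weight vector $w$ that is multiplied by a trainable scalar gain $g$. Define their \emph{imbalance} as
\[
I=g^2-|w|^2 .
\]
Suppose a loss depends on $(g,w)$ only through the product $gw$, and let $G$ be its gradient with respect to this product. Plain gradient flow gives $g'=-\ip Gw$ and $w'=-gG$. Hence $I$ is constant and
\[
(gw)'=-(g^2\,\mathrm{Id}+ww^\top)\,G .
\]
Since $g^2\ge I$, a positive imbalance is a lower bound on the effective learning rate.

The proximal term changes $I$. The effect is easiest to see when (\ref{eq:prox}) is minimized exactly, and in this case the architecture is arbitrary apart from the gain. All proofs are in the Appendix.

\begin{thm}\label{t:exact}
Let $Q_\theta(z)=g\ip w{\psi_u(z)}$ for any feature network $\psi_u$, with $g_0>|w_0|$, and let Assumption~\ref{a:loss} hold. Suppose $(g_{t+1},w_{t+1})$ minimizes $J_t$ given $u_{t+1}$, as it does when $\theta_{t+1}$ minimizes $J_t$. For every $c>0$ and all vectors $\beta_t$ with $|\beta_t|\le B$,
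\[
\sum_{t=0}^{T-1}\Big(\ell_t(Q_{t+1})-\ell_t\big(\ip{\beta_t}{\psi_{u_{t+1}}}\big)\Big)
\le\frac{|w_0|^2}{2c}+\frac Bc\sqrt{T\log\frac{g_0^2+2cMT}{g_0^2-|w_0|^2}}\ .
\]
\end{thm}

The comparators $\beta_t$ may jump arbitrarily between periods. Thus, however strong the penalty, the network does as well on average as unpenalized regression on its own features over any fixed ball. A single linear layer cannot do this, because the penalty makes it lag behind a moving target forever.

DQN Pro does not minimize (\ref{eq:prox}). It runs a local method on a nonconvex objective for a limited time. Our main technical result shows that the effect survives, for the following networks.

\begin{asm}\label{a:net}
The parameters are $\theta=(u,g,w)$, with $g_0>|w_0|$, and
\[
Q_\theta(z)=N_u(z)+g\ip w{\phi(z)}
\]
for fixed features $\phi:\mathcal Z\to\R^d$. Each map $u\mapsto N_u(z)$ is locally Lipschitz and semialgebraic. There are $L\ge2$ and a diagonal matrix $\Lambda$ with entries in $[1/L,1]$ such that $N_{x^\Lambda u}=xN_u$ for all $x>0$.
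\end{asm}

Any feedforward network with $L\ge2$ dense or convolutional layers and ReLU, leaky ReLU, or max-pooling nonlinearities can serve as $N$. To see this, give each weight the exponent $1/L$ and each bias in layer $j$ the exponent $j/L$. The width and the initial value $u_0$ are arbitrary. With $g_0=1$ and $w_0=0$, adding the skip connection does not change the initial function.

\begin{thm}\label{t:flow}
Let Assumptions~\ref{a:loss} and~\ref{a:net} hold, and let $\theta_t$ follow (\ref{eq:flow}) with any $c>0$ and $\tau>0$. For all $T\ge2$, $B\ge1$, and vectors $\beta_t$ with $|\beta_t|\le B$,
\[
\frac1T\sum_{t=0}^{T-1}\ell_t(Q_{t+1})\le\frac{2L}T\sum_{t=0}^{T-1}\ell_t\big(\ip{\beta_t}\phi\big)+C\Big(\frac{B^2\log T}T\Big)^{1/3}.
\]
The constant $C$ depends only on $c$, $\tau$, $M$, $L$, $|\theta_0|$, and $g_0^2-|w_0|^2$.
\end{thm}

The bound does not involve the number of states or any eigenvalue of the features. All layers are trained, and they may move far from their initial values.

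The proof has three ingredients. First, movement of $w$ relative to $g$ forces the logarithm of the imbalance to increase. Second, homogeneity implies that the imbalance grows at most linearly in $T$. Together, these facts bound the total squared relative movement of $w$ by $O(\log T)$. Third, small relative movement means that the loss gradient is nearly orthogonal to the skip features on average. Convexity and homogeneity then turn this into a bound on the loss of the whole network.

A scalar gain is not the only way to meet Assumption~\ref{a:net}. Consider an ordinary two-layer linear skip connection $a^\top W\phi$, with $W\in\R^{m\times d}$ and $m>d$. For almost every initialization there is a unit vector $e$ with $W_0^\top e=0$ and $\ip{a_0}e>0$. Rotating the hidden units does not affect (\ref{eq:flow}). We may therefore take $g=\ip ae$ and $w=W^\top e$, and count the other hidden units as part of $N$.

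\section{Convergence of DQN with Proximal Updates}
We now return to Q-learning. In period $t$, state-action pairs are drawn from a distribution $\mu_t$, which may depend on the past. We clip the target network, as in \citet{munos} and \citet{chen}. Up to an additive constant, the expected squared temporal-difference error is
\begin{equation}\label{eq:td}
\ell_t(Q)=\|Q-\mathcal T\bar Q_t\|_{\mu_t}^2 .
\end{equation}
We measure the quality of the skip features by
\[
\epsilon_B=\sup_{\|Q\|_\infty\le V}\ \min_{|\beta|\le B}\|\ip\beta\phi-\mathcal TQ\|_\infty .
\]
There are two standard cases in which $\epsilon_B=0$ for some finite $B$. The first is a linear MDP, whose expected rewards and transition probabilities are linear in $\phi$. Here $d$ may be much smaller than $|\mathcal Z|$. The second is an arbitrary MDP in which the vectors $\phi(z)$ are linearly independent, as in Baird's counterexample.

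\begin{thm}\label{t:rl}
Let Assumption~\ref{a:net} hold, and suppose $\nu\le C_\mu\,\mu_t$ for all $\nu\in\mathcal D$ and all $t$. Run (\ref{eq:flow}) on the losses (\ref{eq:td}) with any $c>0$ and $\tau>0$, and let $\pi_t$ be greedy for $Q_t$. For all $T\ge2$ and $B\ge1$,
\begin{equation}\label{eq:rl}
\frac1T\sum_{t=1}^T(v^\star-v^{\pi_t})
\le\frac{2V}T\sum_{t=1}^T\|Q_t-Q^\star\|_{\mathcal D}
\le 2V^2\sqrt{C_\mu}\left(\sqrt{2L}\,\epsilon_B+C\Big(\frac{B^2\log T}T\Big)^{1/6}\right).
\end{equation}
The constant $C$ depends only on $c$, $\tau$, $\gamma$, $L$, $|\theta_0|$, and $g_0^2-|w_0|^2$.
\end{thm}

The coverage condition is the usual one for fitted Q-iteration \citep{munos,chenjiang}. It holds in any MDP if the $\mu_t$ are uniformly bounded below. When $\epsilon_B=0$, the average error tends to zero, so the penalty leaves no bias. The hyper-parameters $c$ and $\tau$ affect only the constant, and can be chosen before the MDP is known.

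Does the guarantee extend to sampled updates? Algorithm~\ref{alg} in the Appendix is DQN Pro with clipped targets and one fresh transition per step.

\begin{cor}\label{c:sgd}
In the setting of Theorem~\ref{t:rl}, fix $T$, $B$, and $p\in(0,1)$. For all sufficiently large $K$, Algorithm~\ref{alg} with $\alpha=\tau/K$ satisfies (\ref{eq:rl}), with $p$ added to its right-hand side, with probability at least $1-p$.
\end{cor}

\section{Alternatives to Proximal Updates}
It is natural to ask whether the skip connection alone is responsible for Theorem~\ref{t:rl}. We show that it is not, by revisiting the comparisons of \citet{asadi}. The small-step limits of their four alternatives, and of any combination of them, have the form
\begin{equation}\label{eq:alt}
\begin{aligned}
\theta'(\sigma)&=-\alpha(\sigma)\,\nabla_\theta\Big(\|Q_\theta-\mathcal T\bar Q_{\theta^-}\|_\mu^2+b\,\|Q_\theta-Q_{\theta^-}\|_\mu^2\Big),\\
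\theta^-(\sigma)&=\int_{[0,\infty)}\theta(\sigma-x)\,m_\sigma(dx).
\end{aligned}
\end{equation}
Here $\sigma\ge0$ is total training time, $\theta(\sigma)=\theta_0$ for $\sigma\le0$, and the gradient treats the target $\theta^-$ as fixed. The number $b\ge0$ is the weight of a value-space penalty. The schedule $\alpha(\sigma)\in[0,1]$ is arbitrary, subject to $\int_0^\infty\alpha=\infty$. Each $m_\sigma$ is a probability distribution over delays.

We say that the target has \emph{lag at most $D$} if $\int e^{x/D}m_\sigma(dx)\le2$ for all $\sigma$. Synchronization with period $\tau$ has lag at most $2\tau$. Polyak averaging at rate $\omega$ has lag at most $2/\omega$.

Our example is a two-feature variant of the one in \citet{tvr}. There are two states, one action, no rewards, and $\gamma=0.95$. Both states lead to state 2, so $Q^\star=0$. The distribution $\mu$ is uniform, and
\[
\phi(1)=\eta\,(1,1),\qquad \phi(2)=\eta\,(4,0)
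\]
for a scale $\eta>0$. The network has $N\equiv0$, $g_0=\sqrt2$, and $|w_0|=1$.

\begin{thm}\label{t:alt}
There is an absolute constant $c_0>0$ such that the following hold in this example.
\begin{enumerate}
\item For all $c,\tau,\eta>0$, the flow (\ref{eq:flow}) of DQN Pro satisfies $\frac1T\sum_{t\le T}\|Q_t-Q^\star\|_\mu\to0$.
\item For all $b\ge0$ and $D>0$, and all sufficiently small $\eta$, every solution of (\ref{eq:alt}) with lag at most $D$ satisfies $\liminf_{\sigma\to\infty}\|Q_{\theta(\sigma)}-Q^\star\|_\mu\ge c_0$.
\item For all $c,\tau>0$, and all sufficiently small $\eta$, the flow (\ref{eq:flow}) with the gain frozen at $g=1$ satisfies $\liminf_{t\to\infty}\|Q_t-Q^\star\|_\mu\ge c_0$.
\end{enumerate}
\end{thm}

So neither the parameter-space penalty nor the trainable gain is enough by itself. Together they work at every setting of the hyper-parameters, whereas no setting of (\ref{eq:alt}) works for all $\eta$.

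\section{Discussion}
\citet{asadi} motivated their penalty as a way to damp noise. The mechanism here is different. The penalty slows the online network within each period, but it raises the effective learning rate across periods. It therefore resembles a schedule of growing periods that is driven by the network's own movement. Theorem~\ref{t:flow} applies equally to noisy targets, so in the long run these networks also fit any bounded target noise that the skip features can represent.

The separation in Theorem~\ref{t:alt} concerns hyper-parameters that are fixed before the problem is seen. For a given $\eta$, a sufficiently long period also stabilizes linear DQN \citep{che}. We do not claim that DQN Pro needs fewer samples than a well-tuned DQN.

Our results have three further limits. The guarantees concern time averages and not the last iterate. At a finite period, the approximation error is that of the skip features: we show that training the deep part cannot destroy the guarantee, but not that it improves it. Finally, Corollary~\ref{c:sgd} gives no bound on the required $K$, which may depend on $T$ and on the problem. The Atari agents of \citet{asadi} use Adam and have no skip connection, so our theorems do not establish why those particular agents improved.

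\section{Related Work}
The closest results are those of \citet{chen} and \citet{che}, for linear Q-learning with clipped targets and with over-parameterized features, respectively. In both, the period must be long compared with the inverse of a smallest eigenvalue of the features. \citet{fellows} and \citet{lee} give further conditions under which target updates stabilize learning, and \citet{weissmann} analyze growing periods in the tabular case. \citet{zhang} and \citet{yang} obtain convergence to a regularized solution. For neural networks, \citet{cai} and \citet{xu} work near initialization under a condition of the type introduced by \citet{melo}, while \citet{fan} assume exact regression. Our passage from regression error to policy loss is the standard one \citep{munos,chenjiang}.

Conservation of imbalance is well known \citep{du,arora18}. \citet{kunin21} describe how weight decay, momentum, and finite steps break such conservation laws. The scaling property in Assumption~\ref{a:net} is the quasi-homogeneity of \citet{kunin23}. The idea of comparing a network that has a skip connection with the best linear predictor is due to \citet{shamir}, who studied a fixed loss. A gain that grows until the error subsides is a classical device in adaptive control \citep{willems}, and \citet{arora19} showed that normalization layers lower their own learning rate.

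A penalty toward the previous parameters is also used in continual learning. \citet{taheri} show that in the kernel regime it amounts to a change of step size, and \citet{karpel} study the sparsity bias it induces in diagonal linear networks. Bounds against moving comparators usually contain a path-length term \citep{zinkevich}. Theorems~\ref{t:exact} and~\ref{t:flow} do not. This is consistent with online-learning lower bounds because we measure each loss after training on it, which is the quantity that matters for value iteration.

\section{Conclusion and Future Work}
We showed that a parameter-space proximal term lets a network with a trainable skip gain raise its own learning rate. With clipping, coverage, and adequate skip features, the flow of DQN Pro consequently converges on average at every period and proximal strength. The natural alternatives do not have this property. It remains open to prove last-iterate convergence, to bound the number of stochastic steps, and to extend the finite-period result to learned features.

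\section{Appendix}
\subsection{Pseudo-code}
The algorithm below is the update of \citet{asadi}, with clipped targets and fresh samples. At kinks it uses a fixed measurable choice of generalized gradient.

\begin{algorithm}[H]
\caption{DQN Pro with clipped targets}\label{alg}
\begin{algorithmic}[1]
\State Input: $\theta_0$, $c$, $\alpha$, $K$
\For{$t=0,1,\dots,T-1$}
\State choose $\mu_t$ and set $\theta\leftarrow\theta_t$
\For{$k=1,\dots,K$}
\State draw $(s,a)\sim\mu_t$, observe $r$ and $s'$, and set $y\leftarrow r+\gamma\max_{a'}\bar Q_t(s',a')$
\State $\theta\leftarrow\theta-2\alpha\,(Q_\theta(s,a)-y)\,\nabla_\theta Q_\theta(s,a)-(\alpha/c)(\theta-\theta_t)$
\EndFor
\State $\theta_{t+1}\leftarrow\theta$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proofs}
Throughout, $I_t=g_t^2-|w_t|^2$.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:exact}}]
Assume inductively that $g_t>|w_t|$. Write $(g,w)=(g_{t+1},w_{t+1})$, $\delta=\nabla\ell_t(Q_{t+1})$, and $G_t=\sum_z\delta(z)\psi_{u_{t+1}}(z)$.

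\emph{Step 1: the imbalance grows.} Write $w=|w|e$ with $|e|=1$, and suppose $g<|w|$. The pair $(|w|,ge)$ has the same product and the same norm as $(g,w)$. Its inner product with $(g_t,w_t)$ is larger by
\[
(|w|-g)(g_t-\ip e{w_t})>0 .
\]
It thus has a smaller objective, a contradiction. So $g\ge|w|$. The first-order conditions are
\[
g_t=g+c\ip{G_t}w,\qquad w_t=w+cgG_t .
\]
They give
\begin{equation}\label{eq:exactI}
I_t=I_{t+1}+c^2\big(\ip{G_t}w^2-g^2|G_t|^2\big)\le(1-c^2|G_t|^2)\,I_{t+1}.
\end{equation}
Since $I_t>0$ and $I_{t+1}\ge0$, we get $I_{t+1}>0$, which continues the induction. We also get $c^2|G_t|^2\le\log(I_{t+1}/I_t)$. The equality in (\ref{eq:exactI}) shows that $I_{t+1}-I_t\le|w_{t+1}-w_t|^2$.

\emph{Step 2: compare with $\beta$.} By convexity, for every $\beta$,
\begin{equation}\label{eq:exactR}
\begin{aligned}
\ell_t(Q_{t+1})-\ell_t(\ip\beta{\psi_{u_{t+1}}})&\le\ip{G_t}{gw-\beta}\\
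&=\frac{|w_t|^2-|w_{t+1}|^2-|w_{t+1}-w_t|^2}{2c}-\ip{G_t}\beta .
\end{aligned}
\end{equation}
Summing with $\beta=0$ gives $\sum_t|w_{t+1}-w_t|^2\le|w_0|^2+2cMT$. Hence $I_T\le g_0^2+2cMT$. Now sum (\ref{eq:exactR}) with $\beta=\beta_t$, and use $\sum_t|G_t|\le c^{-1}\sqrt{T\log(I_T/I_0)}$.
\end{proof}

\paragraph{Identities for one period of the flow.}
We use one published fact \citep[Theorem 5.8]{davis}. If $f$ is locally Lipschitz and semialgebraic, and $u(\cdot)$ is absolutely continuous, then for almost every $\sigma$ we have $(f\circ u)'(\sigma)=\ip\xi{u'(\sigma)}$ for all $\xi$ in the Clarke generalized gradient $\partial f(u(\sigma))$.

Differentiating $N_{x^\Lambda u}=xN_u$ at $x=1$ gives $\ip{\Lambda u}{\nabla N_u(z)}=N_u(z)$ wherever the gradient exists. Taking limits and convex combinations,
\begin{equation}\label{eq:euler}
\ip{\Lambda u}\xi=N_u(z)\qquad\text{for all }\xi\in\partial N_u(z).
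\end{equation}

Fix a period $t$. Put $\lambda=1/c$, $Q=Q_{\theta(\sigma)}$, $\delta=\nabla\ell_t(Q)$, and $G=\sum_z\delta(z)\phi(z)$. Let $\Delta=\theta(\sigma)-\theta_t$, with blocks $\Delta_u,\Delta_g,\Delta_w$. The flow is $\theta'=-\zeta-\lambda\Delta$, where
\[
\zeta_u=\sum_z\delta(z)\xi_z\ \ \text{with }\xi_z\in\partial N_u(z),\qquad\zeta_g=\ip Gw,\qquad\zeta_w=gG .
\]
By the chain rule above, $J(\sigma)=J_t(\theta(\sigma))$ satisfies
\begin{equation}\label{eq:energy}
J'=-|\theta'|^2\quad\text{almost everywhere}.
\end{equation}
The right-hand side of the flow is upper semicontinuous with nonempty compact convex values, so local solutions exist \citep[Chapter 2]{aubin}. They extend to $[0,\tau]$ because (\ref{eq:energy}) gives $|\Delta|^2\le2c\,\ell_t(Q_t)$.

Define the weighted integral
\[
\wi f=\int_0^\tau e^{-\lambda(\tau-\sigma)}f(\sigma)\,d\sigma,\qquad\kappa=\wi1 .
\]
Let $F$ be a quadratic form, and write $F(\cdot,\cdot)$ for its symmetric bilinear form. Since $2F(\theta,\Delta)=F(\theta)-F(\theta_t)+F(\Delta)$, the function $Y=F(\theta)-F(\theta_t)$ satisfies $Y'+\lambda Y=-2F(\theta,\zeta)-\lambda F(\Delta)$. Therefore
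\[
F(\theta_{t+1})-F(\theta_t)=-\wi{2F(\theta,\zeta)+\lambda F(\Delta)} .
\]
We apply this to $I(\theta)=g^2-|w|^2$ and to $\Psi(\theta)=\ip{\Lambda u}u+|w|^2$. We have $I(\theta,\zeta)=0$, and (\ref{eq:euler}) gives $\Psi(\theta,\zeta)=\ip\delta Q$. With $\Psi_t=\Psi(\theta_t)$,
\begin{align}
I_{t+1}-I_t&=\lambda\wi{|\Delta_w|^2-\Delta_g^2},\label{eq:I}\\
\Psi_t-\Psi_{t+1}&=\wi{2\ip\delta Q+\lambda\Psi(\Delta)}.\label{eq:Psi}
\end{align}

\begin{lem}\label{l:gain}
If $g_t>|w_t|$, then $g(\sigma)>|w(\sigma)|$ and $I(\theta(\sigma))\ge I_t$ for all $\sigma\in[0,\tau]$. Moreover,
\[
m_t^2:=\wi{\min\{1,|\Delta_w|^2/g^2\}}\le9(\tau+c)\log(I_{t+1}/I_t).
\]
\end{lem}

\begin{proof}
\emph{Step 1: monotonicity.} As long as $g>|w|$, define $\rho=\sqrt{I(\theta)}$, $\rho_t=\sqrt{I_t}$, and
\[
r=\frac\rho{\rho_t}-1,\qquad k=\frac{I(\theta,\theta_t)}{\rho\rho_t}-1 .
\]
By Cauchy--Schwarz,
\[
gg_t=\sqrt{(\rho^2+|w|^2)(\rho_t^2+|w_t|^2)}\ge\rho\rho_t+|w||w_t|,
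\]
so $k\ge0$. From $(\rho^2)'=-2\lambda(\rho^2-I(\theta,\theta_t))$ we obtain
\[
r'+\lambda r=\lambda k,\qquad r(0)=0 .
\]
Thus $e^{\lambda\sigma}r$ is nondecreasing and $\rho\ge\rho_t$. By continuity, the path never leaves the cone $g>|w|$. We also get $\wi k=c\,r(\tau)$ and $\wi r\le\tau\,r(\tau)$.

\emph{Step 2: bound the movement by $r$ and $k$.} Let $p=I(\theta,\theta_t)/\rho^2=(1+k)/(1+r)$, and write $(g_t,w_t)=p\,(g,w)+(e_0,e)$. The choice of $p$ gives $ge_0=\ip we$. It follows that $\rho_t^2=p^2\rho^2+e_0^2-|e|^2$, and so
\[
\rho_t^2(k^2+2k)=|e|^2-e_0^2\ge|e|^2\Big(1-\frac{|w|^2}{g^2}\Big)=\frac{|e|^2\rho^2}{g^2}.
\]
Hence $|e|/g\le k+\sqrt{2k}$. Since $\Delta_w=(1-p)w-e$ and $|1-p|\le r+k$,
\[
|\Delta_w|/g\le r+2k+\sqrt{2k}.
\]
If $r+k\le1$, the right-hand side is at most $(2+\sqrt2)\sqrt{r+k}$. So in all cases $\min\{1,|\Delta_w|^2/g^2\}\le12(r+k)$.

\emph{Step 3: integrate.} Using Step 1, the bound $m_t^2\le\tau$, and $\min\{1,x\}\le\frac32\log(1+x)$,
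\[
m_t^2\le12(\tau+c)\min\{1,r(\tau)\}\le18(\tau+c)\log(1+r(\tau)).
\]
Finally, $1+r(\tau)=\sqrt{I_{t+1}/I_t}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:flow}}]
Below, $C$ denotes constants with the dependence stated in the theorem. By Lemma~\ref{l:gain} and induction, $I_t$ is nondecreasing and $g\ge\sqrt{I_0}$ at all times.

\emph{Step 1: a one-period inequality.} By (\ref{eq:I}), $\wi{\Delta_g^2}\le\wi{|\Delta_w|^2}$. Since $L\ge2$ and the entries of $\Lambda$ are at least $1/L$, we get $\wi{|\Delta|^2}\le L\wi{\Psi(\Delta)}$.

Let $f_t=\ip{\beta_t}\phi$, and let $\chi:[0,\tau]\to[0,1]$ be measurable. Using convexity twice,
\[
\ell_t(Q)\le\ell_t(\chi f_t)+\ip\delta{Q-\chi f_t}\le\chi\ell_t(f_t)+(1-\chi)M+\ip\delta Q-\chi\ip G{\beta_t}.
\]
Integrating and applying (\ref{eq:Psi}),
\begin{equation}\label{eq:one}
\begin{aligned}
\frac{\wi J}L&\le\wi{\ell_t(Q)+\tfrac\lambda2\Psi(\Delta)}\\
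&\le\frac{\Psi_t-\Psi_{t+1}}2+\wi\chi\,\ell_t(f_t)+M\wi{1-\chi}+B\,\big|\wi{\chi G}\big| .
\end{aligned}
\end{equation}

\emph{Step 2: bound the total movement.} Take $\chi=0$ in (\ref{eq:one}). Together with (\ref{eq:I}), this gives
\[
I_{t+1}-I_t\le\lambda\wi{\Psi(\Delta)}\le\Psi_t-\Psi_{t+1}+2\kappa M .
\]
Hence $I_T\le I_0+\Psi_0+2\kappa MT$, where $\Psi_0\le|\theta_0|^2$. By Lemma~\ref{l:gain} and Cauchy--Schwarz,
\begin{equation}\label{eq:move}
\sum_{t<T}m_t\le\sqrt{9(\tau+c)\,T\log(I_T/I_0)}\le C\sqrt{T\log T}.
\end{equation}

\emph{Step 3: choose the cutoff.} Put $J_*=2LM$. Let $\sigma_0$ be the first time in the period at which $J\le J_*$, with $\sigma_0=\tau$ if there is none. For $\varepsilon\in(0,1]$, set
\[
\chi(\sigma)=\min\{1,\ (\sigma-\sigma_0)_+/\varepsilon,\ (\tau-\sigma)/\varepsilon\}.
\]
Before $\sigma_0$ we have $M\le J/(2L)$. After $\sigma_0$ we have $\chi=1$ outside a set of length at most $2\varepsilon$. Therefore
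\begin{equation}\label{eq:cut}
M\wi{1-\chi}\le\frac{\wi J}{2L}+2\varepsilon M .
\end{equation}

\emph{Step 4: bound the gradient term.} If $\sigma_0=\tau$, then $\chi=0$ and this term vanishes. Otherwise, (\ref{eq:energy}) gives $\int_{\sigma_0}^\tau(g')^2\le J_*$, and $|\Delta_w|^2\le2cJ_*$ on $[\sigma_0,\tau]$. On this interval, therefore,
\[
|\Delta_w|/g\le H\min\{1,|\Delta_w|/g\},\qquad H=\max\{1,\sqrt{2cJ_*/I_0}\}.
\]
The equation for $w$ reads $(e^{-\lambda(\tau-\sigma)}\Delta_w)'=-e^{-\lambda(\tau-\sigma)}gG$. Since $\chi$ vanishes at both endpoints, integration by parts gives
\[
\wi{\chi G}=\wi{(\chi/g)'\Delta_w}=\wi{(\chi'-\chi g'/g)\,\Delta_w/g}.
\]
The integrand vanishes before $\sigma_0$, and $\int(\chi')^2\le2/\varepsilon$. By Cauchy--Schwarz,
\begin{equation}\label{eq:grad}
\big|\wi{\chi G}\big|\le\Big(\sqrt{2/\varepsilon}+\sqrt{J_*/I_0}\Big)Hm_t\le C\varepsilon^{-1/2}m_t .
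\end{equation}

\emph{Step 5: sum over periods.} By (\ref{eq:energy}), $\kappa\,\ell_t(Q_{t+1})\le\kappa J(\tau)\le\wi J$. Substitute (\ref{eq:cut}) and (\ref{eq:grad}) into (\ref{eq:one}), sum over $t$, and use (\ref{eq:move}):
\[
\frac\kappa{2L}\sum_{t<T}\ell_t(Q_{t+1})\le\frac{\Psi_0}2+\kappa\sum_{t<T}\ell_t(f_t)+2\varepsilon MT+CB\sqrt{\frac{T\log T}\varepsilon}.
\]
Let $\varepsilon_*=(B^2\log T/T)^{1/3}$, and note that $\varepsilon_*\ge1/T$. If $\varepsilon_*\le1$, take $\varepsilon=\varepsilon_*$ to obtain the theorem. If $\varepsilon_*>1$, then (\ref{eq:one}) with $\chi=0$ bounds the average loss by $L(M+\Psi_0/(2\kappa))\le C\varepsilon_*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rl}}]
Since $\|\mathcal T\bar Q_t\|_\infty\le V$, Assumption~\ref{a:loss} holds with $M=V^2$. Choose $|\beta_t|\le B$ with $\ell_t(\ip{\beta_t}\phi)\le\epsilon_B^2$. Theorem~\ref{t:flow} gives
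\begin{equation}\label{eq:fit}
\frac1T\sum_{t<T}\ell_t(Q_{t+1})\le2L\epsilon_B^2+C(B^2\log T/T)^{1/3}.
\end{equation}

\emph{Step 1: value error.} Given $Q$ and $Q'$, let $\pi$ choose at each state an action that maximizes $|Q-Q'|$. For $\nu\in\mathcal D$, let $\nu'\in\mathcal D$ be the law of the next state-action pair under $\pi$. Jensen's inequality gives $\|\mathcal TQ-\mathcal TQ'\|_\nu\le\gamma\|Q-Q'\|_{\nu'}$. With $E_t=\|Q_t-Q^\star\|_{\mathcal D}$, it follows that
\[
E_{t+1}\le\sqrt{C_\mu\,\ell_t(Q_{t+1})}+\gamma\|\bar Q_t-Q^\star\|_{\mathcal D}.
\]
The last norm is at most $\min\{E_t,2V\}$. Summing and applying Cauchy--Schwarz,
\[
\frac1T\sum_{t=1}^TE_t\le V\sqrt{\frac{C_\mu}T\sum_{t<T}\ell_t(Q_{t+1})}+\frac{2V^2}T .
\]
With (\ref{eq:fit}) and $C_\mu\ge1$, this proves the second inequality in (\ref{eq:rl}).

\emph{Step 2: policy loss.} Let $s_k$ be the states visited by $\pi_t$, and let $\pi^\star$ be greedy for $Q^\star$. Telescoping gives
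\[
v^\star-v^{\pi_t}=\sum_{k\ge0}\gamma^k\,\mathbb E\big[Q^\star(s_k,\pi^\star(s_k))-Q^\star(s_k,\pi_t(s_k))\big].
\]
Since $\pi_t$ is greedy for $Q_t$, the bracket is at most
\[
(Q^\star-Q_t)(s_k,\pi^\star(s_k))+(Q_t-Q^\star)(s_k,\pi_t(s_k)).
\]
Both state-action pairs have laws in $\mathcal D$, so $v^\star-v^{\pi_t}\le2VE_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:sgd}}]
The first inequality in (\ref{eq:rl}) holds for any functions $Q_t$, so consider the second. The bound $|\Delta|^2\le2c\,\ell_t(Q_t)$ and induction give an $R$ such that $|\theta|\le R$ along every flow trajectory of at most $T$ periods, for all choices of $\mu_t$.

Stop Algorithm~\ref{alg} when $|\theta|$ first exceeds $R+1$. Until then, its stochastic gradients are bounded, and their conditional means have the form of $\zeta$ above. The accumulated noise is a martingale with variance $O(\alpha^2KT)=O(1/K)$. By Doob's inequality, its maximum is at most $K^{-1/4}$ with probability tending to one.

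Suppose the claim fails for arbitrarily large $K$. For such $K$ we can pick a run that violates the bound by more than $p$ and has accumulated noise at most $K^{-1/4}$. Interpolate these stopped runs linearly. After the noise is subtracted, they are uniformly Lipschitz. Along a subsequence, the paths converge uniformly, and the distributions $\mu_t$ and the stopping times converge.

A uniform limit of uniformly Lipschitz approximate solutions of an upper semicontinuous inclusion with compact convex values is a solution \citep[Section 1.4]{aubin}. Our right-hand side is upper semicontinuous jointly in $(\theta,\theta_t,\mu_t)$. So the limit solves (\ref{eq:flow}) up to the limiting stopping time. It stays within radius $R$, which implies that all but finitely many runs in the subsequence were never stopped.

The limiting distributions satisfy the coverage condition, so the limit satisfies (\ref{eq:rl}). This contradicts the continuity of $\|Q_\theta-Q^\star\|_{\mathcal D}$ in $\theta$.
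\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:alt}}]
The two feature vectors are linearly independent, so $\epsilon_B=0$ for some $B$. Take $\mu$ as the initial distribution. Then $\mu\in\mathcal D$, coverage holds with $C_\mu=2$, and part 1 follows from Theorem~\ref{t:rl}.

For the other parts, let $X$ be the matrix with rows $x_1=(1,1)$ and $x_2=(4,0)$, and put $v=gw$. Then $Q=\eta Xv$, and $\|Xv\|_\mu\ge s_0|v|$ for an absolute constant $s_0>0$. Note that $V=20$. Define
\[
A=\sum_{i=1}^2x_i(x_i-\gamma x_2)^\top=\begin{pmatrix}-2&1\\-2.8&1\end{pmatrix}.
\]
Its trace is $-1$ and its determinant is $0.8$, so both eigenvalues have negative real part. There is thus a positive definite $U$ with $A^\top U+UA=-\mathrm{Id}$. Let $u_-\le u_+$ be the eigenvalues of $U$, and put $W=w^\top Uw$.

\emph{Part 2, Step 1: the online network moves slowly.} Here $C$ denotes constants that depend only on $b$. Let $G$ be the gradient of the loss in (\ref{eq:alt}) with respect to $v$. Then $g'=-\alpha\ip Gw$ and $w'=-\alpha gG$. The imbalance is conserved, so $g=\sqrt{1+|w|^2}$. In particular, $g$ is a 1-Lipschitz function of $w$, and $g^2\le1+|v|$. Set $R=2V/(s_0\eta)$ and
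\[
\Gamma(\sigma)=\sup_{x\ge0}\ e^{-x/D}\,\frac{|w(\sigma-x)-w(\sigma)|}{|w(\sigma)|}.
\]
The function $\Gamma$ is continuous while $w\ne0$, and $\Gamma(0)=0$. Take $\eta$ small enough that $|v(0)|\le R$. Consider the maximal initial interval on which $w\ne0$, $\Gamma<1$, and $|v|<2R$.

On this interval, the lag condition gives $|w^--w|\le2\Gamma|w|$ and $|g^--g|\le2\Gamma g$. So $v^-=g^-w^-$ satisfies
\begin{equation}\label{eq:lag}
|v^--v|\le8\Gamma|v| .
\end{equation}
Clipping only shrinks the targets, so $|G|\le C\eta^2|v|$. Hence $|w'|\le C\eta^2g^2|w|\le q|w|$, where $q=C\eta$. It follows that $w$ cannot reach zero, and that $|w(\sigma-x)-w(\sigma)|\le(e^{qx}-1)|w(\sigma)|$. If $q\le1/(2D)$, then
\[
\Gamma\le\sup_{x\ge0}\,qx\,e^{-x/(2D)}\le qD\le\tfrac12 .
\]
If $|v|\ge R$, then $\|Q\|_\mu\ge2V$. The targets are bounded by $V$, so (\ref{eq:lag}) gives
\[
\tfrac12(|w|^2)'=-\alpha\ip Gv\le-2\alpha\big(\tfrac12-C\Gamma\big)\|Q\|_\mu^2\le0
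\]
for small $\eta$. Since $|v|$ is an increasing function of $|w|$, we get $|v|\le R$. None of the three conditions can fail first, so the interval is $[0,\infty)$, and $\Gamma\le CD\eta$ throughout.

\emph{Part 2, Step 2: the solution repels.} Suppose $W\le u_-/\eta$, so that $|w|^2\le1/\eta$. Then $\|Q\|_\infty\le4\eta(1+|w|^2)\le8$. By (\ref{eq:lag}), the target is not clipped when $\eta$ is small. Therefore $G=\eta^2(Av+e)$ with $|e|\le C\Gamma|v|$, and
\[
W'=\alpha\eta^2g^2\big(|w|^2-2w^\top Ue/g\big)\ge\tfrac12\alpha\eta^2|w|^2\ge\frac{\alpha\eta^2}{2u_+}W .
\]
Since $\int\alpha=\infty$, the function $W$ reaches $u_-/\eta$ in finite time and never falls below it again. From then on,
\[
\|Q\|_\mu\ge s_0\eta|v|\ge s_0\eta|w|^2\ge s_0u_-/u_+ .
\]

\emph{Part 3.} Now $v=w$. Within period $t$ we have $G=G_t+\eta^2X^\top X\Delta_w$, where $G_t$ is the gradient at the start of the period and $|G_t|=O(\eta^2|w_t|)$. Also,
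\[
\Delta_w(\sigma)=-\int_0^\sigma e^{-\lambda(\sigma-x)}G(x)\,dx .
\]
For small $\kappa\eta^2$, this gives $\sup_\sigma|\Delta_w|\le2\kappa|G_t|$, and then
\[
w_{t+1}=w_t-\kappa G_t+O(\kappa^2\eta^4|w_t|).
\]
So $W_{t+1}\ge W_t/2$ always. If $W_t\le u_-/\eta^2$, then $\|Q_t\|_\infty\le4$, the target is not clipped, and $G_t=\eta^2Aw_t$. In that case
\[
W_{t+1}\ge W_t+\tfrac12\kappa\eta^2|w_t|^2\ge\Big(1+\frac{\kappa\eta^2}{2u_+}\Big)W_t .
\]
Thus $W_t\ge u_-/(2\eta^2)$ for all large $t$, which gives $\|Q_t\|_\mu\ge s_0\sqrt{u_-/(2u_+)}$. Parts 2 and 3 both hold with $c_0=s_0u_-/(2u_+)$.
\end{proof}

\end{document}
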